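# A RANK INEQUALITY FOR ROBUST SCATTER MATRICES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A perturbation of rank $k$ of the data moves the normalized resolvent of a sample covariance matrix by at most $2k$ in nuclear norm. We ask whether this remains true for the regularized robust scatter matrix, in which such a perturbation changes every weight. We prove that it does, for arbitrary data and with the same optimal constant, when the weight function is stable in the sense of Louart and Couillet. Among bounded, locally Lipschitz weight functions we determine all those with this property. For every other one, the constant 2 is replaced by a power of the dimension, even when the estimator is still unique. As a consequence, for stable weights the spectrum of the robust scatter matrix concentrates for arbitrary independent samples and is insensitive to any corruption of small rank.

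***Index Terms*—** Robust scatter matrix, rank inequality, stable semi-metric, random matrices, concentration of measure.

## 1. INTRODUCTION

Let $X=[x_1,\dots,x_n]$ and $X'$ be two $p\times n$ data matrices, with sample covariances $S=\frac1nXX^T$ and $S'$. For every $\gamma>0$, in nuclear norm,

$$\gamma\left\|(S+\gamma I_p)^{-1}-(S'+\gamma I_p)^{-1}\right\|_1\le 2\operatorname{rank}(X-X').\tag{1}$$

Rank inequalities of this kind are basic tools of random matrix theory. They allow one to center and truncate the data [1], and they make the spectrum concentrate as soon as the samples are independent [2].

With heavy-tailed data, $S$ is usually replaced by a robust scatter matrix ([3], [4], [5]), that is, a solution of

$$\hat C=\frac1n\sum_{i=1}^n u\Big(\frac1n x_i^T(\hat C+\gamma I_p)^{-1}x_i\Big)x_ix_i^T.\tag{2}$$

Louart and Couillet ([6], [7]) study (2) when $u$ is *stable*, meaning 1-Lipschitz for the semi-metric $d_s(x,y)=|x-y|/\sqrt{xy}$. Such a $u$ need not be monotone. Inequality (1) holds because $S-S'$ has small rank. This reason is lost for $\hat C$: changing one sample changes all the weights, and $\hat C-\hat C'$ can have full rank. For which $u$ does (1) survive?

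To our knowledge, no such inequality is available for robust weights. The concentration results of [6], [7] and [8] require concentrated data. The effect of outliers is computed asymptotically in [9] and [10] under a model for the clean samples, while breakdown results [11] say when the estimator stays bounded. Nuclear norm stability is proved in [12] for a specially built estimator on well-behaved data sets. The closest deterministic result is due to Cohen and Peng [13] and concerns Lewis weights, which correspond to $u(t)=t^a$ and $\gamma=0$. When the samples are slightly rescaled, the relative change of the weights is amplified by a bounded factor if $|a|<1$, and by $O(\sqrt p)$ if $a\ge1$.

We prove that (1) holds for $\hat C$ if and only if $u\circ\eta$ is well defined and stable, where $\eta$ is the auxiliary function of [6]. In particular, $u$ is stable exactly when (1) holds for all its positive multiples. Sufficiency comes from a weighted $\ell^1$ inequality for $d_s$, which complements the supremum norm contraction of [6] and needs no contraction factor. Necessity comes from a tree-shaped data set along which the effect of a single sample is amplified.

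## 2. THE PERTURBATION FRAMEWORK

We write $\mathcal M_{p,n}$ for the real $p\times n$ matrices and $\mathcal D_n^+$ for the positive diagonal matrices. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$, and $s_j(\cdot)$ are the singular values. The following assumption is in force throughout.

**Assumption 1.** *The function $u:(0,\infty)\to(0,\infty)$ is bounded and locally Lipschitz.*

Put $y_i=x_i/\sqrt{n\gamma}$, $Y=[y_1,\dots,y_n]$ and $G=\gamma(\hat C+\gamma I_p)^{-1}$. Then (2) reads

$$G=\Big(I_p+\sum_{i}u(y_i^TGy_i)\,y_iy_i^T\Big)^{-1},\tag{3}$$

where null columns are left out of the sum. A solution exists by Brouwer's theorem, since the right-hand side maps $\{(1+\|u\|_\infty\|Y\|^2)^{-1}I_p\le G\le I_p\}$ continuously into itself. When it is unique we denote it by $G(Y)$.

At a solution, the numbers $q_i=y_i^TGy_i$ satisfy $q_iu(q_i)<1$. We therefore set

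$$\phi(t)=\min(tu(t),1),\qquad \kappa=\sup\phi\le1,$$

and consider two conditions:

- **(M)** $\phi$ is nondecreasing;
- **(S)** $t\mapsto\phi(t)(1-\phi(t))/t^2$ is nonincreasing.

Since $d_s(x,y)=2\sinh(\frac12|\log (x/y)|)$, a function $v$ is stable if and only if $tv(t)$ is nondecreasing and $v(t)/t$ is nonincreasing [6].

Under (M), the map $t\mapsto t/(1-\phi(t))$ is an increasing bijection from $\{\phi<1\}$ onto $(0,\infty)$. Its inverse $\eta$ satisfies $1/\eta(r)=1/r+u(\eta(r))$, so it is the function introduced in [6]. We regard $\eta$ as well defined when (M) holds.

**Property 1.** *A stable $u$ satisfies (M) and (S). Under (M), condition (S) holds if and only if $u\circ\eta$ is stable.*

*Proof.* If $u$ is stable, (M) is clear, and both $\phi(t)/t^2$ and $1-\phi(t)$ are nonnegative and nonincreasing. For the second claim, with $t=\eta(r)$,

$$r\,u(\eta(r))=\frac{\phi(t)}{1-\phi(t)},\qquad \frac{u(\eta(r))}{r}=\frac{\phi(t)(1-\phi(t))}{t^2}.\qquad\square$$

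Our first result is proved in Section 3.

**Theorem 1.** *Assume (M) and (S). For all $p,n,\gamma$ and all $X,X'\in\mathcal M_{p,n}$, the corresponding solutions of (3) are unique and*

$$\|G-G'\|_1\le\sum_j\min\Big(2,\ 4\sqrt{\tfrac{\|u\|_\infty}{n\gamma}}\;s_j(X-X')\Big)\le 2\operatorname{rank}(X-X').$$

*If $X'$ is obtained from $X$ by setting a nonzero column $x_i$ to zero, then $\|G-G'\|_1\le\phi(q_i)\le\kappa$.*

To state the converse, let $\sigma_u(N)$ be the supremum of $\|G-G'\|_1$ over all $p,n\le N$, all $Y,Y'\in\mathcal M_{p,n}$ with $\operatorname{rank}(Y-Y')\le1$, and all corresponding solutions of (3). The next theorem is proved in Section 4.

**Theorem 2.** *There are $c,\theta>0$, depending only on $u$, such that for all large $N$:*

1. *if (M) and (S) hold, then $\sigma_u(N)=2$;*
2. *if (M) holds and (S) fails, then solutions are still unique, but $cN^\theta\le\sigma_u(N)\le\sqrt{8N}$;*
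3. *if (M) fails, then $cN\le\sigma_u(N)\le N$.*

*The lower bound in case 2 is obtained by adding a single sample. For every $\theta<1/2$, it holds with exponent $\theta$ for some $u$ in that case.*

For instance, $u(t)=\min(t^a,\frac1{1+t})$ is in case 1 for $0\le a\le1$ and in case 2 for $a>1$. Case 1 is strictly larger than the stable class, as it contains every nondecreasing $u$ equal to $1$ on $(0,\frac12]$. The difference disappears once $u$ may be multiplied by a tuning constant.

**Corollary 1.** *The function $u$ is stable if and only if $\sigma_{cu}$ is bounded for every $c>0$.*

*Proof.* Multiples of a stable function are stable. Conversely, fix $t<t'$. For small $c$, conditions (M) and (S) for $cu$ give

$$tu(t)\le t'u(t'),\qquad \frac{u(t)}t-cu(t)^2\ge\frac{u(t')}{t'}-cu(t')^2.$$

Let $c\to0$. $\square$

Thus the requirement that $u(t)/t$ be nonincreasing, which is not needed for uniqueness [5], is what prevents the amplification of a single sample.

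**Remark 1.** The bound $2\operatorname{rank}(X-X')$ also holds for unbounded $u$ satisfying (M) and (S), whenever both solutions exist. This includes the regularized Tyler estimator, $u(t)=\kappa/t$. Indeed, take a compact interval containing all the nonzero $q_i$ and $q_i'$, and extend the restriction of $u$ to this interval continuously by constants. This preserves (M), (S) and both solutions.

## 3. AN $\ell^1$ INEQUALITY FOR THE SEMI-METRIC, AND THE RANK INEQUALITY

We first work with arbitrary weights. For nonzero vectors $y_1,\dots,y_n$ and $D\in\mathcal D_n^+$, set

$$G=(I_p+YDY^T)^{-1},\qquad G_{-i}=(G^{-1}-D_iy_iy_i^T)^{-1},$$

$$q_i=y_i^TGy_i,\qquad r_i=y_i^TG_{-i}y_i,\qquad \ell_i=D_iq_i,\qquad m_i=\ell_i(1-\ell_i).$$

The Sherman–Morrison formula gives

$$\ell_i=\frac{D_ir_i}{1+D_ir_i}\in(0,1),\qquad G_{-i}y_i=\frac{Gy_i}{1-\ell_i},\qquad r_i=\frac{q_i}{1-\ell_i}.\tag{4}$$

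Primes refer to a second matrix $D'$, with the same vectors.

**Proposition 2.** *For all $D,D'\in\mathcal D_n^+$,*

$$\|G-G'\|_1\le\sum_{i}\sqrt{m_im_i'}\,\big(d_s(D_i,D_i')-d_s(r_i,r_i')\big).\tag{5}$$

*Proof.* Let $P_{ij}=\sqrt{D_iD_j}\,y_i^TGy_j$ and $b_j=\sqrt{D_j}\,\|Gy_j\|$. The identity $G=G(I_p+YDY^T)G$ gives $\ell_j=b_j^2+\sum_iP_{ij}^2$. As $P_{jj}=\ell_j$,

$$m_j=b_j^2+\sum_{i\ne j}P_{ij}^2.\tag{6}$$

From $G-G'=\sum_j(D_j'-D_j)Gy_jy_j^TG'$ we get

$$\|G-G'\|_1\le\sum_jd_s(D_j,D_j')\,b_jb_j'.$$

The same identity for $G_{-i}-G'_{-i}$, together with (4), gives

$$\sqrt{D_iD_i'}\,(1-\ell_i)(1-\ell_i')(r_i-r_i')=\sum_{j\ne i}\frac{D_j'-D_j}{\sqrt{D_jD_j'}}P_{ij}P_{ij}'.$$

Since $m_i=D_ir_i(1-\ell_i)^2$, the left-hand side has modulus $\sqrt{m_im_i'}\,d_s(r_i,r_i')$. Summing over $i$ and adding the previous bound,

$$\|G-G'\|_1+\sum_i\sqrt{m_im_i'}\,d_s(r_i,r_i')\le\sum_jd_s(D_j,D_j')\Big(b_jb_j'+\sum_{i\ne j}|P_{ij}P_{ij}'|\Big).$$

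By (6) and the Cauchy–Schwarz inequality, the last bracket is at most $\sqrt{m_jm_j'}$. $\square$

Identity (6) acts as a conservation law, in the spirit of the $L^1$ contraction principle of Crandall and Tartar [14], although no order is preserved here.

If $D_i=u(q_i)$, then (4) gives $D_i=u(\eta(r_i))$. So when $u\circ\eta$ is stable, *every sample weighted by $u$ in both $D$ and $D'$ contributes a nonpositive term to (5)*. We apply this after adding one artificial sample with a prescribed weight. Letting that weight tend to infinity deletes a direction of $\mathbb R^p$.

**Proposition 3.** *Assume (M) and (S), and let $e\in\mathbb R^p$ be a unit vector. For each $t\ge0$, the equation*

$$G_t=\Big(I_p+t\,ee^T+\sum_iu(y_i^TG_ty_i)\,y_iy_i^T\Big)^{-1}\tag{7}$$

*has a unique solution, and $\|G_t-G(Y)\|_1\le t\,e^TG_te<1$. Moreover, if the columns of $J$ form an orthonormal basis of $e^\perp$, then*

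$$\|G(Y)-J\,G(J^TY)\,J^T\|_1\le1.\tag{8}$$

*Proof.* Discard the null columns. Existence follows from Brouwer's theorem as for (3). For $t=0$, uniqueness follows from (5), all of whose terms are nonpositive.

Let $0<t\le t'$, and regard $e$ as an extra column of index $0$, with weights $t$ and $t'$. For any solutions $G_t$ and $G_{t'}$, (5) yields

$$\|G_t-G_{t'}\|_1\le\sqrt{m_0m_0'}\,\big(2\sinh\tfrac\alpha2-2\sinh\tfrac\beta2\big),\tag{9}$$

where $\alpha=\log(t'/t)$ and $\beta=|\log(r_0'/r_0)|$. This proves uniqueness (take $t=t'$) and shows that $\beta\le\alpha$. By (4),

$$\ell_0'-\ell_0=\sqrt{m_0m_0'}\;2\sinh\Big(\frac12\log\frac{t'r_0'}{tr_0}\Big)\ge\sqrt{m_0m_0'}\,(\alpha-\beta).$$

The right-hand side of (9) is therefore at most $\cosh(\alpha/2)(\ell_0'-\ell_0)$. Apply this to each step of a geometric subdivision of $[t,t']$, sum, and let the ratio of the subdivision tend to $1$. With $\ell_0(t)=t\,e^TG_te$, we obtain

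$$\|G_t-G_{t'}\|_1\le\ell_0(t')-\ell_0(t).$$

As $t\to0$ we have $\ell_0(t)\le t\to0$, so $G_t$ converges. The limit is positive definite because $u$ is bounded, and it solves (3). It is thus $G(Y)$, which proves the first bound.

Now let $t\to\infty$ along a sequence on which the bounded weights $u(y_i^TG_ty_i)$ converge, say to $\bar D_i$. Block inversion in the basis $(J,e)$ gives

$$G_t\to JHJ^T,\qquad H=(I_{p-1}+J^TY\bar DY^TJ)^{-1}.$$

Whenever $J^Ty_i\ne0$, continuity of $u$ gives $\bar D_i=u(y_i^TJHJ^Ty_i)$. Hence $H=G(J^TY)$, and (8) follows. $\square$

*Proof of Theorem 1.* Suppose first that $Y'$ is $Y$ with $y_i$ set to zero. Then $G(Y)$ solves (7) for the data $Y'$, with $e=y_i/\|y_i\|$ and $t=u(q_i)\|y_i\|^2$. Since $t\,e^TG(Y)e=\phi(q_i)$, the last claim follows.

For the main inequality, the singular value decomposition and the triangle inequality reduce us to the case $Y-Y'=eb^T$ with $\|e\|=1$. Then $J^TY=J^TY'$, and two applications of (8) give $\|G-G'\|_1\le2$.

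It remains to prove $\|G-G'\|_1\le4\rho$, where $\rho=\|u\|_\infty^{1/2}\|b\|$ may be assumed to lie in $(0,2)$. We realize $Y$ and $Y'$ as two nearby projections of one data set. View $\mathbb R^p$ as a hyperplane of $\mathbb R^{p+1}$ with unit normal $f$, let $\Pi=I_p-ee^T$, and choose $\vartheta\in(0,\frac\pi2)$ with $\sin^2\vartheta=\rho/2$. Set

$$J_0=\Pi+\cos\vartheta\,ee^T,\qquad J_\pm=J_0\pm\sin\vartheta\,fe^T,\qquad \nu_\pm=\cos\vartheta\,f\mp\sin\vartheta\,e,$$

$$\tilde Y=\Big(\Pi+\frac{ee^T}{\cos\vartheta}\Big)\frac{Y+Y'}2+\frac{fb^T}{2\sin\vartheta}.$$

Each $J_\pm$ is an isometry from $\mathbb R^p$ onto $\nu_\pm^\perp$, and $J_+^T\tilde Y=Y$, $J_-^T\tilde Y=Y'$.

Let $\tilde G=G(\tilde Y)$ and $M=I_{p+1}-\tilde G$. Then $0\le M\le I_{p+1}$ and $M\le\|u\|_\infty\tilde Y\tilde Y^T$, so that

$$\|Mf\|^2\le f^TMf\le\rho/2.$$

Write $G_+=G$ and $G_-=G'$. By (8), $\|\tilde G-J_\pm G_\pm J_\pm^T\|_1\le1$. Keeping only the diagonal blocks in the basis $(J_\pm,\nu_\pm)$ does not increase the nuclear norm, so

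$$\|J_\pm^T\tilde GJ_\pm-G_\pm\|_1\le1-\nu_\pm^T\tilde G\nu_\pm=\nu_\pm^TM\nu_\pm.$$

These two errors add up to at most $2f^TMf+2\sin^2\vartheta\le2\rho$. Finally,

$$\|J_+^T\tilde GJ_+-J_-^T\tilde GJ_-\|_1=2\sin\vartheta\,\|J_0^TMfe^T+ef^TMJ_0\|_1\le4\sin\vartheta\,\|Mf\|\le2\rho.$$

The three terms total at most $4\rho$. $\square$

## 4. BEYOND THE STABLE CLASS

Under (M) alone, a rank inequality survives in Frobenius norm. We use simultaneous diagonalization, as in geodesic convexity arguments for uniqueness [5], but replace the logarithm of the eigenvalues by a bounded function.

**Proposition 4.** *Assume (M). If $\operatorname{rank}(Y-Y')=k$, any corresponding solutions of (3) satisfy $\|G-G'\|_F\le\sqrt{8k}$.*

*Proof.* Let the columns of $J$ be an orthonormal basis of the orthogonal complement of the range of $Y-Y'$. Let $H$ solve (3) for $J^TY=J^TY'$, and put $\bar G=JHJ^T$. By symmetry it suffices to show $\|G-\bar G\|_F\le\sqrt{2k}$. Discard the null columns of $Y$.

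There is an invertible $V=[v_1,\dots,v_p]$ such that $G=VV^T$ and $\bar G=V\operatorname{Diag}(\lambda_j)V^T$, where $\lambda_j\ge0$ and exactly $k$ of the $\lambda_j$ vanish. With $c_{ij}=(v_j^Ty_i)^2$, the two quadratic forms are

$$q_i=\sum_jc_{ij},\qquad \bar q_i=\sum_j\lambda_jc_{ij}.$$

Let $D_i=u(q_i)$ and $\bar D_i=u(\bar q_i)$, with $\bar D_i=0$ if $\bar q_i=0$. The identities $G(I_p+YDY^T)G=G$ and $\bar G(I_p+Y\bar DY^T)\bar G=\bar G$ give

$$\|v_j\|^2+\sum_iD_ic_{ij}=1,\qquad \lambda_j\Big(\|v_j\|^2+\sum_i\bar D_ic_{ij}\Big)=\mathbf 1_{\lambda_j>0}.$$

Let $\psi(\lambda)=(\lambda-1)/\max(1,\lambda)$. Subtract the first equation from the second, multiply by $\psi(\lambda_j)$ and sum over $j$:

$$\sum_j\|v_j\|^2\frac{(\lambda_j-1)^2}{\max(1,\lambda_j)}+\sum_iT_i=k,\qquad T_i=\sum_jc_{ij}(\bar D_i\lambda_j-D_i)\psi(\lambda_j).\tag{10}$$

We claim that $T_i\ge0$. If $\bar q_i=0$, then $T_i=D_iq_i$. Otherwise $T_i=\phi(\bar q_i)\bar F-\phi(q_i)F$, where

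$$F=\frac1{q_i}\sum_jc_{ij}\psi(\lambda_j),\qquad \bar F=\frac1{\bar q_i}\sum_jc_{ij}\lambda_j\psi(\lambda_j).$$

Since $\psi$ is nondecreasing, Chebyshev's sum inequality gives $\bar F\ge F$. There are two cases.

- If $\bar q_i\ge q_i$, the inequality $\lambda\psi(\lambda)\ge\lambda-1$ gives $\bar F\ge0$. By (M), $T_i\ge\phi(q_i)(\bar F-F)\ge0$.
- If $\bar q_i\le q_i$, the inequality $\psi(\lambda)\le\lambda-1$ gives $F\le0$. By (M), $T_i\ge(\phi(\bar q_i)-\phi(q_i))F\ge0$.

Now write $\bar G-G=V_1V_2^T$ with

$$V_1=V\operatorname{Diag}\Big(\frac{\lambda_j-1}{\sqrt{\max(1,\lambda_j)}}\Big),\qquad V_2=V\operatorname{Diag}\Big(\sqrt{\max(1,\lambda_j)}\Big).$$

By (10), $\|V_1\|_F^2\le k$. Also $V_2V_2^T\le G+\bar G\le2I_p$, which concludes the proof. $\square$

We turn to the lower bound. We arrange the data on a tree so that the effect of a sample added at the root alternates in sign from one level to the next. It decays with the depth, but more slowly than the number of vertices grows.

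Let $u$ be differentiable at a point $q$ with $\ell=qu(q)<1$. Define a continuous function $\alpha$ on $(-1,\infty)$ by

$$u(q(1+\zeta))=u(q)\,(1+\alpha(\zeta)\zeta).$$

Given $a\ge1$, $A\in(0,1)$ and an integer $d\ge2$, put

$$\varepsilon=\frac{A}{d\ell},\qquad B=\frac{d(1-\varepsilon)}{d-1}\,\ell.$$

**Proposition 5.** *There are absolute constants $\delta_0,C_0>0$ with the following property. Suppose that $A+B<1$ and that, for some $\delta\le\delta_0$,*

$$a\varepsilon\le\delta,\qquad \frac1d\le\delta,\qquad \sup_{|\zeta|\le2\varepsilon}\Big|\frac{\alpha(\zeta)}a-1\Big|\le\delta,\qquad \Lambda:=(1-C_0\delta)\frac{aA}{1+a\ell}>1.$$

*Then $\sigma_u(N)\ge cN^{\log\Lambda/\log d}$ for some $c>0$ and all large $N$, the bound being obtained by adding one sample.*

*Proof.* **The data.** Take a rooted tree of depth $K\ge2$ in which every vertex of depth less than $K$ has $d-1$ children. Index the canonical basis $(e_v)$ of $\mathbb R^p$ by its vertices. Let

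$$g_0=1-A,\qquad g_j=1-A-B\quad(0<j<K),\qquad g_K=1-B.$$

For a vertex $v$ of depth $j<K$, let $\Pi_v$ be the projector onto the span of its children. In that span choose unit vectors $f_{v,1},\dots,f_{v,d}$ forming a regular simplex, so that $\sum_sf_{v,s}=0$ and $\sum_sf_{v,s}f_{v,s}^T=\frac d{d-1}\Pi_v$. The columns of $Y$ are one null column and the vectors

$$y_{v,s}=\sqrt{\frac{\varepsilon q}{g_j}}\,e_v+\sqrt{\frac{(1-\varepsilon)q}{g_{j+1}}}\,f_{v,s}.$$

They satisfy

$$u(q)\sum_sy_{v,s}y_{v,s}^T=\frac A{g_j}e_ve_v^T+\frac B{g_{j+1}}\Pi_v.$$

**Reduction to a recursion.** For $h=(h_0,\dots,h_K)$ with positive entries, let $G^h$ be the diagonal matrix with entry $g_jh_j$ at depth $j$. For $0\le j<K$ set

$$\zeta_j=\varepsilon(h_j-1)+(1-\varepsilon)(h_{j+1}-1),\tag{11}$$

and $\omega_j=\alpha(\zeta_j)\zeta_j$, with $\omega_{-1}=\omega_K=0$. A sample attached to a vertex of depth $j$ has quadratic form $q(1+\zeta_j)$ and weight $u(q)(1+\omega_j)$. Hence $G^h$ solves (3) for $Y$ if and only if $h_j(1+A\omega_j+B\omega_{j-1})=1$ for all $j$. In particular $h=\mathbf 1$ gives a solution.

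Let $Y'$ be obtained by replacing the null column with $\sqrt{q/(g_0h_0)}\,e_{\rm root}$. Under $G^h$ this sample has quadratic form $q$. So $G^h$ solves (3) for $Y'$ if and only if

$$h_j(1+A\omega_j+B\omega_{j-1})=1-\ell\,\mathbf 1_{j=0},\qquad 0\le j\le K.\tag{12}$$

Take as unknowns $\xi_j=(-1)^{j+1}\zeta_j$ for $0\le j<K$, with $\xi_{-1}=\xi_K=0$. Write $\alpha_j=\alpha(\zeta_j)$, and define $h$ as a function of $\xi$ by (12). Substituting $h_j-1=-h_j(A\omega_j+B\omega_{j-1})-\ell\mathbf 1_{j=0}$ turns (11) into

$$\xi_j=\frac{\varepsilon\ell\,\mathbf 1_{j=0}+\varepsilon Bh_j\alpha_{j-1}\xi_{j-1}+(1-\varepsilon)Ah_{j+1}\alpha_{j+1}\xi_{j+1}}{1+\alpha_j\big(\varepsilon Ah_j+(1-\varepsilon)Bh_{j+1}\big)}.\tag{13}$$

**Solving the recursion.** Consider the box $0\le\xi_j\le(2\varepsilon)^{j+1}$. On it, with absolute implied constants,

$$\alpha_j=a(1+O(\delta)),\qquad \omega_j=O(\delta),\qquad B=\ell(1+O(\delta)).$$

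Consequently $h_j=1+O(\delta)$ for $j\ge1$, and $0<h_0\le1+O(\delta)$. The denominator of (13) is $(1+a\ell)(1+O(\delta))$. The terms of the numerator are nonnegative, and their sum is at most

$$(2\varepsilon)^{j+1}\Big(\frac{a\ell}2(1+O(\delta))+O(\delta)\Big).$$

If $\delta_0$ is small enough, the right-hand side of (13) therefore maps the box continuously into itself. By Brouwer's theorem it has a fixed point, which determines $h$ and $Y'$.

Dropping the last term of the numerator, and using $d\varepsilon\ell=A$, we get for a suitable $C_0$

$$\xi_0\ge\frac{\varepsilon\ell}{2(1+a\ell)},\qquad (d-1)\,\xi_j\ge\Lambda\,\xi_{j-1}\quad(1\le j<K).$$

By (11), $\xi_{K-1}\le|h_{K-1}-1|+|h_K-1|$. Hence

$$\|G^h-G^{\mathbf 1}\|_1=\sum_{j=0}^K(d-1)^jg_j|h_j-1|\ge(1-A-B)\,\xi_0\,\Lambda^{K-1}.$$

Since $p,n\le d^{K+1}$ and $K$ is arbitrary, the result follows. $\square$

*Proof of Theorem 2.* **Case 1.** The upper bound is Theorem 1. For the lower bound, take $p=2$ and $n\ge1/\phi(1)$. Let all columns of $Y$ equal $\sqrt s\,e_1$ and all columns of $Y'$ equal $\sqrt s\,e_2$. Then $G=\operatorname{Diag}(g,1)$ and $G'=\operatorname{Diag}(1,g)$, where $g+n\phi(gs)=1$. By (M), $gs<1$. Thus $\|G-G'\|_1=2(1-g)\to2$ as $s\to\infty$.

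**Case 2.** Uniqueness and the upper bound follow from Proposition 4 with $k=0$ and $k=1$, since $\|\cdot\|_1\le\sqrt p\,\|\cdot\|_F$.

The function in (S) is locally Lipschitz and vanishes on the final interval $\{\phi=1\}$. As (S) fails, it has a positive derivative at some $q$ where $u$ is differentiable and $\ell=\phi(q)<1$. Let $a=qu'(q)/u(q)=\alpha(0)$, so that $a\ge-1$ by (M). Then

$$0<\frac{\mathrm d}{\mathrm d\log t}\log\frac{\phi(t)(1-\phi(t))}{t^2}\bigg|_{t=q}=\frac{a(1-2\ell)-1}{1-\ell}.$$

This forces $a>1$, and it can be rewritten as $a(1-\ell)>1+a\ell$. Choose $A<1-\ell$ with $aA>1+a\ell$, and then $\delta\le\delta_0$ with $\Lambda>1$. As $d\to\infty$, we have $\varepsilon\to0$ and $B\to\ell$. So Proposition 5 applies for large $d$.

To approach the exponent $1/2$, let $a$ be a large integer and take

$$u(t)=\frac1a\min\Big(\frac32,\ \max\Big(\frac12,\ 1+a(t-1)\Big)\Big),\qquad q=1,\qquad \ell=\frac1a,\qquad A=\frac12.$$

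This $u$ satisfies (M) and violates (S). Fix an integer $L\ge\max(2,1/\delta_0,5C_0)$, and set $\delta=1/L$ and $d=La^2$. Then $\varepsilon=1/(2La)$, $\alpha=a$ on $[-2\varepsilon,2\varepsilon]$, and $\Lambda\ge a/5$. Proposition 5 gives an exponent of at least $\log(a/5)/\log(La^2)$, which tends to $1/2$.

**Case 3.** The upper bound holds because $0\le G,G'\le I_p$. For the lower bound, continuity gives $t_1<t_2$ with $1>\phi(t_1)>\phi(t_2)$. Choose a dyadic rational $b/2^j\in(\phi(t_2),\phi(t_1))$ and set

$$F(t)=\frac1t-\frac{2^j}b\,u(t).$$

Then $F(0^+)=+\infty$ and $F(t_1)<0<F(t_2)$, so $F(t_0)=F(t_2)$ for some $t_0<t_1$.

Let $s=1/F(t_2)$, and let $Y$ consist of $b$ rows of a Hadamard matrix of order $2^j$, multiplied by $\sqrt{s/b}$. Then $\|y_i\|^2=s$ and $YY^T=(2^js/b)I_b$. Hence $(t/s)I_b$ solves (3) for both $t=t_0$ and $t=t_2$. A block diagonal matrix made of $\lfloor N/2^j\rfloor$ copies of $Y$ therefore has two solutions at nuclear distance $\lfloor N/2^j\rfloor\, b\,(t_2-t_0)/s$. $\square$

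## 5. SPECTRUM AND CONCENTRATION OF $\hat C$

Mirsky's inequality [15] states that the ordered eigenvalues of two symmetric matrices satisfy $\sum_j|\lambda_j(G)-\lambda_j(G')|\le\|G-G'\|_1$. Let $F_{\hat C}$ be the distribution function of the eigenvalues of $\hat C$. The change of variable $\lambda\mapsto\gamma/(\lambda+\gamma)$ gives

$$\mathcal W(\hat C,\hat C'):=\int_0^\infty\big|F_{\hat C}(\lambda)-F_{\hat C'}(\lambda)\big|\frac{\gamma\,\mathrm d\lambda}{(\lambda+\gamma)^2}=\frac1p\sum_j|\lambda_j(G)-\lambda_j(G')|.$$

Theorem 1 and Proposition 4 thus have the following consequence.

**Corollary 2.** *Let $k=\operatorname{rank}(X-X')$. Then $\mathcal W(\hat C,\hat C')\le2k/p$ under (M) and (S), and $\mathcal W(\hat C,\hat C')\le\sqrt{8k/p}$ under (M) alone.*

A limiting spectral distribution of $\hat C$ is therefore unchanged by any perturbation of rank $o(p)$, whatever its size and however it depends on the data. This covers centering by any location estimate, adding $o(p)$ factors of any strength, and corrupting $o(p)$ samples together with $o(p)$ features.

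For $z>0$, let $\hat R_z=(\hat C+zI_p)^{-1}$. The identity

$$\hat R_z-\hat R_z'=\frac1\gamma\,\hat R_z(\hat C+\gamma I_p)(G-G')(\hat C'+\gamma I_p)\hat R_z'$$

shows that $\|\hat R_z-\hat R_z'\|_1\le L_z\|G-G'\|_1$, with $L_z=\max(1,\gamma/z)^2/\gamma$. The next statement thus applies to $\operatorname{Tr}(M\hat R_z)/L_z$ for any deterministic $M$ with $\|M\|\le1$. By Mirsky's inequality, it also applies to $\operatorname{Tr}f(G)$ for any 1-Lipschitz $f$.

**Corollary 3.** *Assume (M) and (S). Let $X$ be random, let $\Phi$ be 1-Lipschitz for the nuclear norm, and put $\pi(t)=\mathbb P(|\Phi(G)-\mathbb E\Phi(G)|\ge t)$.*

1. *If the columns of $X$ are independent, then $\pi(t)\le2e^{-t^2/(2n\kappa^2)}$.*
2. *If the rows of $X$ are independent, then $\pi(t)\le2e^{-t^2/(2p)}$.*
3. *Let $X=W\tau^{1/2}+E$ with $\tau\in\mathcal D_n^+$ and $E$ deterministic. Suppose that $\mathbb P(|f(W)-\mathbb Ef(W)|\ge t)\le Ce^{-(t/c)^2}$ for all $t>0$ and every $f$ that is 1-Lipschitz for $\|\cdot\|_F$. Then, with $\bar\tau=\frac1n\operatorname{Tr}\tau$,*
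$$\pi(t)\le C\exp\Big(-\frac{\gamma\,t^2}{16\,c^2\|u\|_\infty\bar\tau}\Big).$$

*Proof.* For the first two claims we follow [2]. McDiarmid's inequality [16] gives the tail bound $2e^{-2t^2/(mb^2)}$ for a function of $m$ independent arguments, each of which can change its value by at most $b$. By Theorem 1, we may take $b=2\kappa$ for a column (remove it, then insert the new one) and $b=2$ for a row.

For the third claim, $\|(W-W')\tau^{1/2}\|_1\le\sqrt{n\bar\tau}\,\|W-W'\|_F$. By Theorem 1, the map $W\mapsto\Phi(G)$ is Lipschitz with constant $4\sqrt{\|u\|_\infty\bar\tau/\gamma}$. $\square$

When $p$ and $n$ are of the same order, the first claim bounds the probability of a deviation $\varepsilon$ of $\frac1p\operatorname{Tr}\hat R_z$ by $2e^{-cn\varepsilon^2}$. This is the speed given by [7, Theorem 2.1] for concentrated data, obtained here with no assumption on the laws of the samples. For concentrated data with bounded $\bar\tau$, the third claim improves it to $Ce^{-cn^2\varepsilon^2}$, and requires neither independent samples nor $\sup_t tu(t)<1$. The results of [6] and [7] also provide a deterministic equivalent and treat individual entries of the resolvent, which we do not do here.

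## 6. CONCLUDING REMARKS

The stable class was introduced to make a fixed point argument work. Corollary 1 shows that it also describes a property of the estimator itself: its members are the weight functions for which, at every tuning, robust reweighting keeps the rank inequality of the sample covariance.

Theorem 1 applies directly to two models proposed at the end of [6]. An additive signal $E$ with $\|E\|_F\le\sqrt n$ moves the spectrum by at most $4\sqrt{\|u\|_\infty/(\gamma p)}$ in the distance $\mathcal W$. For a heavy-tailed diagonal factor acting on the left of the data, truncating its $k$ largest entries costs at most $2k/p$.

Two questions remain open. We have not determined the exact growth of $\sigma_u$ for a given $u$ in case 2 of Theorem 2. Also, our bounds concern $\gamma(\hat C+\gamma I_p)^{-1}$, and we have not obtained a counterpart for unregularized estimators.
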